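\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\sq}{sq}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title[Linearization and optimal certainty bands]{A linearization theorem for estimators of the conditional distribution function, and the narrowest certainty bands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An estimator of the conditional distribution function of $Y$ given $X$ yields, by integration, an estimator of every regression function $m_\psi(x)=\E(\psi(Y)|X=x)$. We prove that any estimator used in this way, however nonlinear, is asymptotically dominated by a deterministic linear smoother in Gaussian noise, at resolutions down to about $n^{-1/3}$. The theorem is local, has the exact noise level, holds for all $L^p$ losses at once, and involves only transformations $\psi$ arbitrarily close to a given one. If the estimator is a genuine distribution function, the smoother is positive. We deduce that, among such estimators and under a bound on $m_\psi''$, the local linear estimator with the Epanechnikov kernel gives the narrowest uniform certainty bands, constant included. These bands cannot be improved even when $m_\psi$ is known to be one of three given functions. We also find the exact minimax integrated squared error, and the minimax rate for a curve with one change of slope.
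\end{abstract}
\maketitle

\subsection*{Keywords:} Conditional cumulative distribution function, certainty bands, local linear estimator, plug-in principle, exact minimax constant.

\section{\bf Introduction}
\subsection{Motivations}

Let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of a pair $(X,Y)$ of real random variables, and let $F(t|x)=P(Y\le t|X=x)$ be the conditional cumulative distribution function ({\it cond-cdf}). The main reason to estimate $F$ is that one fit then answers many questions. An estimator $\widehat F_n$ provides
\begin{equation}\label{plug}
\widehat m_\psi(x)=\int\psi(y)\,\widehat F_n(dy|x)\qquad\text{as an estimator of}\qquad m_\psi(x)=\E(\psi(Y)|X=x),
\end{equation}
for a transformation $\psi$ that may be chosen after the fit.

Ferrigno, Foliguet, Maumy-Bertrand and Muller-Gueudin~\cite{FFMM} follow this route with the local linear estimator $\widehat F^{(1)}_n$. They construct certainty bands, that is, bands whose coverage tends to one, for the {\it cond-cdf}, and transfer them to the regression function through \eqref{plug}. Their main result builds on Einmahl and Mason~\cite{EM} and Deheuvels and Mason~\cite{DM}.

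\begin{theorem}[Theorem 2.1 in~\cite{FFMM}]
Under the regularity conditions of~\cite{FFMM}, with kernel $K$, design density $f_X$ and bandwidth $h$, the supremum over $(x,t)\in I\times\R$ of the centered error of $\widehat F_n^{(1)}$ is equivalent in probability to
\begin{equation}\label{elln}
\ell_n(h)=\left(\frac{\log(1/h)\int K^2}{2nh\,\inf_I f_X}\right)^{1/2}.
\end{equation}
\end{theorem}

This describes one linear estimator. Could another estimator of the {\it cond-cdf}, for instance one that selects its bandwidth or a parametric model from the data, give narrower bands through \eqref{plug}? The choice made in~\cite{FFMM} is supported there by the efficiency of local linear regression. Fan~\cite{Fan} showed that, for the pointwise risk, this method is the best linear smoother and is at least $89.6\%$ efficient among all estimators. Exact constants in the uniform norm were found by Korostelev~\cite{Kor} and Donoho~\cite{Don}. In these results, however, $\psi$ is known when the estimator is built.

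Work on the whole conditional law includes sharp minimax results for conditional densities (Efromovich~\cite{Efr}), rates under distributional losses \cite{LNB,KTG,CFG}, and bootstrap bands for local polynomial estimators of $F$ (Cattaneo, Masini and Underwood~\cite{CMU}). There the smoothness assumptions concern the conditional law itself. Closer to our question are the plug-in property of Bickel and Ritov~\cite{BR}, the omnipredictors of Gopalan {\it et al.}~\cite{Gop}, and the work of Matsuda~\cite{Mat}. Matsuda shows that, for a fixed finite number of responses, one nonlinear estimator can be adaptively minimax for all their linear combinations.

We show that the opposite happens as soon as $\psi$ ranges over a small Lipschitz ball. Since \eqref{plug} is linear in $\psi$, it can do no better than a procedure that is \emph{linear in the data}. This reduces lower bounds for arbitrary estimators to calculations with linear smoothers, with no loss in the constants.

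The linearization theorem is stated in Section~\ref{S:lin}. Section~\ref{S:bands} determines the narrowest certainty bands. Section~\ref{S:mise} treats the integrated error and changes of slope. All proofs are in Section~\ref{S:proofs}.

\subsection{Notations and assumptions}

Let $J=[0,1]$ and let $I\subset(0,1)$ be a compact interval of positive length. We fix $B>0$ and a continuous positive density $f_X$ on $J$, and consider laws $P$ such that:
\begin{enumerate}
\item[(F.1)] $X$ has density $f_X$, and $(X,Y)$ has a continuous density on $J\times\R$;
\item[(F.2)] $|Y|\le B$.
\end{enumerate}
We work near an arbitrary such law $P_0$, with {\it cond-cdf} $F_0$, and near a function $\psi_0:\R\to\R$ satisfying:
\begin{enumerate}
\item[(F.3)] $\psi_0$ has locally bounded variation, and $\sigma^2(x)=\Var_{P_0}(\psi_0(Y)|X=x)>0$ on $J$.
\end{enumerate}
Let $m_0$ be the regression function of $\psi_0(Y)$ under $P_0$, and let $v=\sigma^2/f_X$. Both are continuous. We write $\|\cdot\|_p$ for the norm of $L^p(I)$, which is the supremum if $p=\infty$, and $\|g\|_\Lip$ for $\sup|g|$ plus the Lipschitz constant of $g$. For $0<\eps<1$ and a set $\mathcal M$ of functions on $J$, define
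\[
\U_\eps(\mathcal M)=\Big\{(P,\psi):\ \sup_{x,t}|F(t|x)-F_0(t|x)|\le\eps,\ \ \|\psi-\psi_0\|_\Lip\le\eps,\ \ m_\psi\in\mathcal M\Big\},
\]
where $P$ satisfies (F.1-2). If $\psi_0$ is the identity, each $\psi$ is a slight increasing change of the measurement scale. We denote by $\mathcal C(L)$ the set of functions on $J$ with an $L$-Lipschitz derivative.

An \emph{estimator} $\widehat F_n$ assigns to each sample a family of signed measures $\widehat F_n(dy|x)$, $x\in I$, whose supports and total variations are bounded in $x$. It may depend on $P_0$, $\psi_0$, $\eps$ and $\mathcal M$, but not on $\psi$. We assume that it is jointly measurable and that the suprema below are measurable. It is \emph{proper} if the measures are probabilities. A sequence $\rho_n>0$ is a \emph{certainty half-width} for $\widehat F_n$ on a set $\mathcal A$ of pairs if
\[
\sup_{(P,\psi)\in\mathcal A}P\big(\|\widehat m_\psi-m_\psi\|_\infty>\rho_n\big)\longrightarrow0 .
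\]

From now on, $K(u)=\frac34(1-u^2)_+$. With $u_i=(X_i-x)/h$ and $\widehat f_j=(nh)^{-1}\sum_iu_i^jK(u_i)$, the local linear estimator is
\[
\widehat F^{(1)}_n(t|x)=\sum_{i=1}^nw_i(x)\1_{\{Y_i\le t\}},\qquad w_i(x)=\frac{K(u_i)}{nh}\,\frac{\widehat f_2-u_i\widehat f_1}{\widehat f_0\widehat f_2-\widehat f_1^{\,2}} .
\]
If the weights at $x$ are undefined or not all nonnegative, we replace them by $1/n$, so that $\widehat F_n^{(1)}$ is proper. For the bandwidths used below, this occurs somewhere on $I$ with probability $O(n^{-2})$.

\section{\bf The linearization theorem}\label{S:lin}

Let $V_n$ be a space of Lipschitz functions on $J$, of finite dimension $D_n$, with the Euclidean norm $|\varphi|_v^2=\int_J\varphi^2/v$. Let $(e_j)$ be an orthonormal basis and put $\zeta_n=\sum_j\xi_je_j$, with independent standard Gaussian $\xi_j$. Thus $n^{-1/2}\zeta_n$ is the projection on $V_n$ of a white noise of intensity $v/n$. We assume:
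\begin{enumerate}
\item[(V.1)] $D_n\sup_{x\in J}\sum_je_j(x)^2=o(n)$;
\item[(V.2)] $n^{-1/2}\|\zeta_n\|_\Lip\to0$ in probability.
\end{enumerate}
For example, take the continuous piecewise linear functions on a regular grid of mesh $1/D$. Then $\sum_je_j(x)^2=\sup_\varphi\varphi(x)^2/|\varphi|_v^2=O(D)$, so that $\|\zeta_n\|_\Lip=O_P(\sqrt{D^3\log D})$. Both conditions hold if $D^3\log D=o(n)$.

A \emph{linear smoother} is a non-random signed kernel $T(x,du)$ from $I$ to $J$, with total variation bounded in $x$. We write $Tg(x)=\int g(u)T(x,du)$, and call $T$ \emph{positive} if each $T(x,\cdot)$ is a probability. Given $0<\kappa<1$, we compare the two risks
\begin{align*}
S_p(T,g)^2&=\E\big\|T(g+\kappa n^{-1/2}\zeta_n)-g\big\|_p^2,\\
R_p(\widehat F_n,g)^2&=\sup\big\{\E_P\|\widehat m_\psi-m_\psi\|_p^2:\ (P,\psi)\in\U_\eps(\{m_0+g\})\big\}.
\end{align*}
In the second one, the regression function is held fixed.

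\begin{theorem}\label{T:lin}
Assume (F.1-3) and let $\eps,\kappa\in(0,1)$. There is $\eta>0$ such that the following holds for all spaces $V_n$ satisfying (V.1-2) and all estimators $\widehat F_n$.
\begin{enumerate}
\item[(a)] For $n$ large, there is one linear smoother $T_n$ such that
\[
\kappa\,S_p\Big(T_n,\frac{g_1-g_2}2\Big)\le\max\big\{R_p(\widehat F_n,g_1),R_p(\widehat F_n,g_2)\big\}
\]
for all $p\in[1,\infty]$ and all $g_1,g_2$ with $\|g_i\|_\Lip\le\eta$.
\item[(b)] Let $\mathcal G$ be a finite set of functions with $\|g\|_\Lip\le\eta$, and let $\rho_n$ be a certainty half-width for $\widehat F_n$ on $\U_\eps(m_0+\mathcal G)$. For $n$ large, there is a linear smoother $T_n$ such that
\[
\kappa\,S_\infty\Big(T_n,\frac{g_1-g_2}2\Big)\le\rho_n\qquad\text{for all }g_1,g_2\in\mathcal G .
\]
\end{enumerate}
In both parts, $T_n$ is positive if $\widehat F_n$ is proper.
\end{theorem}

\begin{remark}\leavevmode
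\begin{enumerate}
\item With $g_2=-g_1$, part (a) compares two whole risk functions, on a ball that does not shrink with $n$. Since $S_p(T,\cdot)$ is convex, the lower bound obtained for a symmetric class is the same as for its convex hull.
\item The noise level is exact. Suppose that $m_0=0$ and $g\in V_n$. Apply any $T$ to the least squares fit of the $\psi(Y_i)$ on $V_n$, with weights $\sigma^{-2}(X_i)$. The result has the form \eqref{plug}. Given the design, the fit is unbiased, and by (V.1) its covariance is at most $(1+O(\eps)+o_P(1))/n$ times the identity. Up to this factor, the conditional integrated squared error is at most $S_2(T,g)^2$ with $\kappa=1$.
\item The theorem concerns guarantees that are uniform in $(P,\psi)$ and assume regularity of $m_\psi$ only. The least favorable laws satisfy (F.1-2) and are uniformly close to $F_0$, but their densities oscillate rapidly. We claim nothing for models that bound the derivatives of the whole conditional density.
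\end{enumerate}
\end{remark}

\section{\bf Optimal uniform asymptotic certainty bands}\label{S:bands}

Let $v_*=\max_Iv$, and set
\begin{equation}\label{hstar}
h_n^*=\left(\frac{3v_*\log n}{2L^2n}\right)^{1/5},\qquad \rho_n^*=\frac L2\,(h_n^*)^2 .
\end{equation}

\begin{theorem}\label{T:bands}
Assume (F.1-3), with $m_0\in C^2(J)$ and $\sup|m_0''|<L$. Let $0<\delta<1$.
\begin{enumerate}
\item[(a)] If $\eps$ is small enough, $(1+\delta)\rho_n^*$ is a certainty half-width on $\U_\eps(\mathcal C(L))$ for $\widehat F_n^{(1)}$ with bandwidth $h_n^*$.
\item[(b)] For every $\eps$, there are three functions $m_1,m_2,m_3\in\mathcal C(L)$, not depending on $n$, such that every certainty half-width $\rho_n$ of every proper estimator on $\U_\eps(\{m_1,m_2,m_3\})$ satisfies
\[
\liminf_{n\to\infty}\rho_n/\rho_n^*\ge1-\delta .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
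\item A statistician who knows $\psi$ identifies the correct function among three with exponentially small error probability. Part (b) therefore cannot follow from lower bounds for regression such as those of \cite{Fan,Kor,Don}.
\item The theorem applies on every subinterval of $I$. Hence a band of half-width $\rho(x)(\log n/n)^{2/5}$ around a proper estimator, with $\rho$ continuous, requires $\rho(x)\ge\frac12L^{1/5}(\frac32v(x))^{2/5}$ at \emph{every} $x\in I$. Piecewise constant bandwidths come arbitrarily close to this profile.
\end{enumerate}
\end{remark}

\subsection{Application to the {\it cond-cdf}}
A band of constant width for the {\it cond-cdf} gives a band of the same width for $m_\psi$, whenever $\psi$ is nondecreasing from $[-B,B]$ to $[0,1]$. Let $\mathcal A(L)$ be the set of pairs $(P,\psi)$ with $\psi$ of this kind, $P$ satisfying (F.1-2), and $m_\psi\in\mathcal C(L)$.

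\begin{corollary}\label{C:cdf}
Let $h_n=\big(3\log n/(8L^2n\inf_If_X)\big)^{1/5}$. For every $\delta>0$, the estimator $\widehat F_n^{(1)}$ with bandwidth $h_n$ has certainty half-width $(\frac54+\delta)\ell_n(h_n)$ on $\mathcal A(L)$. No proper estimator has certainty half-width $(\frac54-\delta)\ell_n(h_n)$ on $\mathcal A(L)$.
\end{corollary}

The optimal half-width is thus the quantity \eqref{elln} found in~\cite{FFMM}, enlarged by exactly one quarter for the bias.

\subsection{Application to the regression function}
For methods that use the responses only through their ranks when forming the weights, the transformation $\psi$ disappears from the statement. An example is a kernel estimator whose bandwidth is chosen by any rank-based criterion.

\begin{corollary}\label{C:rank}
Make the assumptions of Theorem~\ref{T:bands}, with $\psi_0(y)=y$. Let $\widehat m(x)=\sum_iW_i(x)Y_i$, where the $W_i(x)$ are nonnegative, sum to one, and are arbitrary functions of the covariates and of the ranks of the responses. Suppose that $P(\|\widehat m-m\|_\infty>\rho_n)\to0$ uniformly over the laws with design density $f_X$, $|Y|\le B+1$, $\sup|F-F_0|\le\eps$ and regression function $m\in\mathcal C(L)$. Then $\liminf\rho_n/\rho_n^*\ge1$.
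\end{corollary}

\section{\bf Application to the integrated error and to growth curves}\label{S:mise}

The bandwidth recommended in~\cite{FFMM} minimizes a mean integrated squared error. For this loss too, the local linear estimator is fully efficient among proper estimators. Put
\[
\mathrm{MISE}(\widehat F_n,\mathcal M)=\sup_{(P,\psi)\in\U_\eps(\mathcal M)}\E_P\|\widehat m_\psi-m_\psi\|_2^2 .
\]

\begin{theorem}\label{T:mise}
Assume (F.1-3), with $m_0$ affine. Let
\[
h_n(x)=\left(\frac{15v(x)}{L^2n}\right)^{1/5},\qquad M_n^*=\frac{L^2}{20}\int_Ih_n(x)^4dx .
\]
For every $\eps$, all proper estimators satisfy $\liminf\mathrm{MISE}(\widehat F_n,\mathcal C(L))/M_n^*\ge1$. For $\widehat F_n^{(1)}$ with bandwidth $h_n(x)$, the upper limit of this ratio is at most $1+O(\eps)$.
\end{theorem}

The fetal study in~\cite{FFMM} points to changes in the speed of growth. The simplest model for such a change is the broken line,
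\[
\mathcal K=\{x\mapsto m_0(x)+c(x-x_0)_+:\ |c|\le1,\ x_0\in J\}.
\]
This family has two parameters, and for known $\psi$ least squares has squared error $O(\log n/n)$. No estimator of the {\it cond-cdf}, even a signed one, comes close to this.

\begin{proposition}\label{P:kink}
Assume (F.1-3), with $m_0$ affine. For every $\eps$, the infimum of $\mathrm{MISE}(\widehat F_n,\mathcal K)$ over all estimators is of exact order $n^{-3/4}$. This order is attained by $\widehat F_n^{(1)}$ with $h=n^{-1/4}$.
\end{proposition}

\section{\bf Proofs}\label{S:proofs}

\subsection{Proof of Theorem~\ref{T:lin}}

We hide the value of $X$ in the fine digits of $Y$. A small change of $\psi$ can then add any small function of $X$ to the response, while leaving the data unchanged, and the estimator reacts linearly to this change. We then average over a diffuse prior, in the spirit of H\'ajek's convolution theorem~\cite{Haj}.

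We use two published facts on a log-concave probability $\mu$ and a closed symmetric convex set $G$ in a finite-dimensional space.
\begin{enumerate}
\item[(B)] (Borell~\cite{Bor}.) If $\mu(G)=\beta>1/2$, then $1-\mu(tG)\le((1-\beta)/\beta)^{(t+1)/2}$ for $t\ge1$.
\item[(L)] (Lata\l a~\cite{Lat}.) For each $\beta<1$ there is $C_\beta$, depending on $\beta$ only, such that $\mu(G)\le\beta$ implies $\mu(tG)\le C_\beta\,t\,\mu(G)$ for $0\le t\le1$.
\end{enumerate}
Affine images of $\mu$ are log-concave. So, if $\Lambda$ is a norm of an affine function, integrating (B) gives, with universal constants,
\begin{gather}
\mu(\Lambda^4)\le C_0\,\mu(\Lambda^2)^2,\label{B1}\\
\mu(\Lambda>\rho)\le\alpha\ \Longrightarrow\ \mu(\Lambda^2)\le(1+o(1))\rho^2\qquad(\alpha\to0).\label{B2}
\end{gather}

The next lemma is a form of Hu's correlation inequality for convex functions~\cite{Hu}. We include a proof.

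\begin{lemma}\label{L:cx}
Let $\theta$ have density $e^{-H}$ on $\R^D$, with $H$ smooth and $c\,\mathrm{Id}\le\nabla^2H\le\lambda\,\mathrm{Id}$ for some $c>0$. Let $\xi$ be standard Gaussian. For every convex $\Phi:\R^D\to[0,\infty)$,
\[
\E\Phi(\theta)\ge\E\Phi(\E\theta+\lambda^{-1/2}\xi).
\]
\end{lemma}

\begin{proof}
We may assume that $\lambda=1$, that $\E\theta=0$, and that $\xi$ is independent of $\theta$. Approximating $\Phi$ from below by Lipschitz convex functions and mollifying, we may also assume that its derivatives of all positive orders are bounded. Put $Z_t=t\theta+\sqrt{1-t^2}\,\xi$ and $b=\theta-\nabla H(\theta)$. For a smooth Lipschitz function $w=w(\theta)$ and $0\le t<1$, integration by parts, first in $\xi$ and then in $\theta$, gives
\[
\frac d{dt}\E[w\,\Phi(Z_t)]=\E\big[w\,\{\theta\cdot\nabla\Phi(Z_t)-t\operatorname{tr}\nabla^2\Phi(Z_t)\}\big]=\E[(wb+\nabla w)\cdot\nabla\Phi(Z_t)].
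\]
This identity does not use convexity. Let $N(t)=\E\Phi(Z_t)$. Taking $w=1$ gives $N'(t)=\E[b\cdot\nabla\Phi(Z_t)]$, and $N'(0)=0$ because $\E b=0$. Applying the identity to $b_j$ and $\partial_j\Phi$, and summing over $j$,
\[
N''(t)=\E\operatorname{tr}\big[(bb^\top+\mathrm{Id}-\nabla^2H(\theta))\,\nabla^2\Phi(Z_t)\big]\ge0 .
\]
Hence $N(1)\ge N(0)$.
\end{proof}

Fix $0<\gamma<\min(\eps/2,1/4)$ so small that
\begin{equation}\label{gamma}
\gamma+(1+\gamma)^2(1-2\gamma)^{-2}<\kappa^{-2}.
\end{equation}

\medskip\noindent{\bf Step 1}: \emph{A law close to $P_0$ under which $Y$ reveals $X$.}
The conditional density $p_0(y|x)$ of $P_0$ is bounded and uniformly continuous. Approximating $\psi_0$ in $L^2[-B,B]$, we find a polynomial $\chi$ such that, for all $x\in J$,
\[
\Cov_0(\chi,\psi_0|x)>0,\qquad\frac{\Var_0(\chi|x)}{\Cov_0(\chi,\psi_0|x)^2}<\frac{1+\gamma}{\sigma^2(x)} .
\]
Let $k_n\ge0$ be continuous and $2$-periodic, with mean value $1$, and equal to zero at distance more than $n^{-2}$ from $2\mathbb Z$. For small $\Delta\in(0,1)$, define
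\[
p_1(y|x)=c(x)\,p_0(y|x)\,k_n(y/\Delta-x),\qquad U(y)=\operatorname{dist}(y/\Delta,2\mathbb Z)\in J,
\]
where $c(x)$ makes $p_1(\cdot|x)$ a density. The subscript $1$ will refer to $p_1$. The map $U$ is $\Delta^{-1}$-Lipschitz, and
\begin{equation}\label{reveal}
|U(y)-x|\le n^{-2}\qquad\text{whenever }p_1(y|x)>0 .
\end{equation}

The function $y\mapsto k_n(y/\Delta-x)$ has average $1$ on every interval of length $2\Delta$. Therefore, as $\Delta\to0$, we have $c(x)\to1$ and $F_1(t|x)\to F_0(t|x)$, uniformly in $(n,x,t)$. By integration by parts, the conditional means and covariances of $\chi(Y)$ and $\psi_0(Y)$ also converge uniformly. Put
\[
s(x,y)=\frac{\chi(y)-\E_1(\chi|x)}{\Cov_1(\chi,\psi_0|x)},\qquad a_0(x)=m_0(x)-\E_1(\psi_0|x).
\]
For small $\Delta$ we have $|s|\le\bar s$ on $J\times[-B,B]$, where $\bar s$ depends on neither $\Delta$ nor $n$. We now fix $\Delta$ such that, for all $n$ and $x$,
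\[
\sup|F_1-F_0|\le\frac\eps2,\qquad|a_0(x)|\le\frac\gamma{3\bar s},\qquad\E_1(s^2|x)\le\frac{1+\gamma}{\sigma^2(x)} .
\]
Note that $\E_1(s|x)=0$ and $\E_1(s\psi_0|x)=1$. For a continuous function $a$ with $|a|\le\gamma/\bar s$, let $P^a$ be the law with density
\[
f_X(x)\,p_1(y|x)\,\{1+a(x)s(x,y)\}.
\]
It satisfies (F.1-2), and its {\it cond-cdf} is within $\eps/2+\gamma\le\eps$ of $F_0$.

\medskip\noindent{\bf Step 2}: \emph{Changing $\psi$ without changing the data.}
Set $\eta=\min\{\eps\Delta/2,\gamma/(3\bar s)\}$. For $\|g\|_\Lip\le\eta$ and $\|\theta\|_\Lip\le\eta$, let
\[
\psi_{g,\theta}=\psi_0+(g+\theta)\circ U,\qquad a_{g,\theta}(x)=\frac{m_0(x)+g(x)-\E_1(\psi_{g,\theta}|x)}{\E_1(s\,\psi_{g,\theta}|x)} .
\]
Then $\|\psi_{g,\theta}-\psi_0\|_\Lip\le\eps$. By \eqref{reveal}, the numerator is $a_0-\theta+O(n^{-2})$ and the denominator is $1+O(n^{-2})$, uniformly in $(x,g,\theta)$. For large $n$, the law $P^{a_{g,\theta}}$ is therefore well defined, and by the choice of $a_{g,\theta}$,
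\[
(P^{a_{g,\theta}},\psi_{g,\theta})\in\U_\eps(\{m_0+g\}).
\]
Moreover, as measures on the sample space,
\begin{equation}\label{dom}
(P^{a_0-\theta})^{\otimes n}\le\big(1+O(1/n)\big)\,(P^{a_{g,\theta}})^{\otimes n}.
\end{equation}
The left-hand side does not depend on $g$.

Write $z$ for the sample. Let $T_z(x,\cdot)$ be the image of $\widehat F_n(\cdot|x)$ under $U$. It is a probability if $\widehat F_n$ is proper. The error of \eqref{plug} at $\psi_{g,\theta}$ is
\begin{equation}\label{error}
\widehat m_{\psi_{g,\theta}}-m_0-g=(\widehat m_{\psi_0}-m_0)+(T_zg-g)+T_z\theta .
\end{equation}
For fixed $z$, this is affine in $\theta$. Let $\Lambda_g(\theta,z)$ be the $L^p$ norm of the right-hand side, which is defined for all $\theta\in V_n$.

\medskip\noindent{\bf Step 3}: \emph{The posterior law of $\theta$.}
Let $G=\{\theta\in V_n:\|\theta\|_\Lip\le\eta\}$. Draw $\theta$ from the law of $(\gamma n)^{-1/2}\zeta_n$ conditioned on $G$, and then $z$ from $(P^{a_0-\theta})^{\otimes n}$. Call $Q$ the joint law.

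Let $\Log$ be a smooth concave function on $\R$ with $\Log(t)=\log(1+t)$ for $|t|\le\gamma$, and $-\Log''\le(1-2\gamma)^{-2}$ everywhere. Put $s_i=s(X_i,Y_i)$. Let $\pi_z$ be the log-concave probability on $V_n$ with density proportional to $e^{-H_z}$, where
\[
H_z(\theta)=\frac{\gamma n}2|\theta|_v^2-\sum_{i=1}^n\Log\big((a_0-\theta)(X_i)\,s_i\big).
\]
Under $Q$, the law of $\theta$ given $z$ is $\pi_z$ conditioned on $G$. We establish two properties of $\pi_z$.

First, for all $\theta,\varphi\in V_n$,
\[
\gamma n|\varphi|_v^2\le\nabla^2H_z(\theta)[\varphi,\varphi]\le\gamma n|\varphi|_v^2+(1-2\gamma)^{-2}\sum_is_i^2\varphi(X_i)^2 .
\]
Under every $P^a$, the matrix with entries $n^{-1}\sum_is_i^2e_j(X_i)e_l(X_i)$ has mean at most $(1+\gamma)^2\mathrm{Id}$. The variances of its entries add up to at most $n^{-1}\bar s^4\,\E(\sum_je_j(X)^2)^2$. This tends to zero by (V.1), since $\E\sum_je_j(X)^2=O(D_n)$. In view of \eqref{gamma}, with $Q$-probability tending to one,
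\begin{equation}\label{hess}
\nabla^2H_z\le n\kappa^{-2}\,\mathrm{Id}\quad\text{on all of }V_n .
\end{equation}

Second, (V.2) provides $t_n\to0$ such that $Q(\theta\in t_nG)\to1$. So $\pi_z(t_nG)\ge\pi_z(G)/2>0$ with $Q$-probability tending to one. By (L), this inequality forces $\pi_z(G)>\beta$ as soon as $C_\beta t_n<1/2$. Hence there is a non-random sequence $\alpha_n\to0$ such that, with $Q$-probability tending to one,
\begin{equation}\label{mass}
\pi_z(G)\ge1-\alpha_n .
\end{equation}

Let $A_n$ be the set of samples for which \eqref{hess} and \eqref{mass} hold and the total variations of the $\widehat F_n(\cdot|x)$ are at most $N_n$. We choose $N_n$ so large that the last condition fails with probability at most $1/n$. Then $Q(A_n)\to1$.

\medskip\noindent{\bf Step 4}: \emph{Averaging.}
Let $z\in A_n$. By \eqref{error}, \eqref{hess} and Lemma~\ref{L:cx},
\[
\pi_z(\Lambda_g^2)\ge\E\big\|c_z+(T_zg-g)+\kappa n^{-1/2}T_z\zeta_n\big\|_p^2,
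\]
where the expectation is over $\zeta_n$, and the function $c_z$ does not depend on $g$. Write this inequality for $g_1$ and for $g_2$. In the second one, change the sign inside the norm and replace $\zeta_n$ by $-\zeta_n$. Convexity then eliminates $c_z$:
\[
S_p\Big(T_z,\frac{g_1-g_2}2\Big)^2\le\frac12\pi_z(\Lambda_{g_1}^2)+\frac12\pi_z(\Lambda_{g_2}^2).
\]
Define $T_n=\E_Q(T_z|A_n)$. This is a linear smoother, and it is positive if $\widehat F_n$ is proper. By Jensen's inequality,
\begin{equation}\label{key}
S_p\Big(T_n,\frac{g_1-g_2}2\Big)^2\le\max_{i=1,2}\E_Q\big(\pi_z(\Lambda_{g_i}^2)\,\big|\,A_n\big).
\end{equation}

For part (a), inequalities \eqref{B1}, \eqref{mass} and Cauchy--Schwarz give, for $z\in A_n$,
\[
\big(1-\sqrt{C_0\alpha_n}\,\big)\,\pi_z(\Lambda_g^2)\le\pi_z(\Lambda_g^2\1_G)\le\E_Q(\Lambda_g^2|z).
\]
By \eqref{dom}, $\E_Q\Lambda_g^2\le(1+O(1/n))R_p(\widehat F_n,g)^2$. So the right-hand side of \eqref{key} is at most $(1+o(1))\max_iR_p(\widehat F_n,g_i)^2$. Neither $T_n$ nor the term $o(1)$ depends on $(p,g_1,g_2)$, which proves (a).

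For part (b), take $p=\infty$. By \eqref{dom}, $Q(\Lambda_g>\rho_n)\to0$ for each $g$ in the finite set $\mathcal G$. By Markov's inequality and \eqref{mass}, we can remove from $A_n$ a set of vanishing probability so that $\pi_z(\Lambda_g>\rho_n)\to0$ uniformly in $z\in A_n$ and $g\in\mathcal G$. Define $T_n$ with this smaller set. By \eqref{B2}, the right-hand side of \eqref{key} is at most $(1+o(1))\rho_n^2$. \qed

\subsection{Proof of the upper bounds}\label{S:upper}

Consider any set of pairs $(P,\psi)$ on which $\psi(Y)$ is uniformly bounded and $\Var(\psi(Y)|X=x)\le\bar v(x)f_X(x)$, with $\bar v$ continuous and positive. On $\U_\eps(\mathcal M)$ we can take $\bar v=(1+C\eps)v$, by integration by parts. On $\mathcal A(L)$ we can take $\bar v=1/(4f_X)$. The estimates below are uniform in the pair, in $x\in I$ and in $h\in[n^{-1/4},n^{-1/6}]$.

Let $\Omega_n$ be the event that the empirical distribution function of the $X_i$ is uniformly within $\sqrt{\log n/n}$ of the true one. By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Mas}, $P(\Omega_n^c)\le2n^{-2}$. The error of $\widehat F_n^{(1)}$ is bounded, so we may condition on a design in $\Omega_n$. For every function $\phi$ of bounded variation supported in $[-1,1]$, integration by parts then gives $(nh)^{-1}\sum_i\phi(u_i)\to f_X(x)\int\phi$. Hence
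\[
w_i(x)=\frac{K(u_i)}{nhf_X(x)}\{\beta_0(x)+\beta_1(x)u_i\},\qquad\beta_0\to1,\quad\beta_1\to0 .
\]
For large $n$ the weights are nonnegative, and they reproduce affine functions. Recall that $\int u^2K=1/5$ and $\int K^2=3/5$. Therefore
\begin{equation}\label{bv}
|\text{bias}|\le(1+o(1))\frac{Lh^2}{10}\ \text{ if }m_\psi\in\mathcal C(L),\qquad\text{variance}\le(1+o(1))\frac{3\bar v(x)}{5nh}.
\end{equation}

For $h=h_n(x)$ we have $3v/(5nh)=L^2h^4/25$. Since $\frac1{100}+\frac1{25}=\frac1{20}$, the upper bound of Theorem~\ref{T:mise} follows. If $m_\psi\in\mathcal K$, the bias is at most $h$ and vanishes for $|x-x_0|>h$. The integrated squared error is then $O(h^3+(nh)^{-1})$, which gives the upper bound of Proposition~\ref{P:kink}.

For the uniform norm, let $h$ be constant in $x$, and put
\[
Z_j(x)=\frac1{nh}\sum_iu_i^jK(u_i)\{\psi(Y_i)-m_\psi(X_i)\},\qquad j=0,1 .
\]
The centered error is $(\beta_0Z_0+\beta_1Z_1)/f_X$. Cut $I$ into $O(h^{-1}\log n)$ cells of length at most $h/\log n$, and fix $\delta'>0$. By Bernstein's inequality and a union bound, with probability tending to one, at all endpoints of the cells,
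\[
\frac{|Z_0|}{f_X}\le(1+\delta')\,r_n,\qquad|Z_1|\le Cr_n,\qquad\text{where } r_n^2=\frac{6\log(1/h)\max_I\bar v}{5nh}.
\]
Since $K$ is Lipschitz, Hoeffding's inequality gives $\E\exp\{c\,nh^3Z_j'(x)^2\}\le2$ for almost every $x$ and some $c>0$. By Jensen's inequality, the same bound holds for the average of $|Z_j'|$ over a cell. The largest oscillation of $Z_j$ on a cell is thus $O_P(r_n/\log n)$. So the centered error is at most $(1+2\delta')r_n$ on $I$, with probability tending to one.

Choose $h$ by \eqref{hstar}, with $\max_I\bar v$ in place of $v_*$. Then $r_n\sim\frac25Lh^2$, and adding the bias in \eqref{bv} gives $\frac12Lh^2\sim\frac54r_n$. For $\bar v=1/(4f_X)$ we have $r_n=\ell_n(h)$, which proves the upper bound of Corollary~\ref{C:cdf}. For $\bar v=(1+C\eps)v$ and $h=h_n^*$, the same calculation holds up to a factor $1+O(\eps)$, which proves Theorem~\ref{T:bands}(a). \qed

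\subsection{Proof of Theorem~\ref{T:bands}(b)}

That a positive operator is controlled by its action on quadratic functions is Korovkin's idea~\cite{Koro}. The use of many disjoint bumps is as in~\cite{Kor}.

\medskip\noindent{\bf Step 1}: \emph{The three functions.}
Choose $\kappa<1$ with $\kappa^2>1-\delta$ and $\kappa L>\sup|m_0''|$, and let $\eta$ be given by Theorem~\ref{T:lin}. Let $x_*\in I$ satisfy $v(x_*)=v_*$, and put $d=m_0''(x_*)$. Let $\omega$ satisfy $\omega(x_*)=\omega'(x_*)=0$, where $\omega''$ is continuous with values in $[0,1]$, equals $1$ near $x_*$, and vanishes outside a small neighborhood of $x_*$. With $\iota(u)=u$ and $c>0$, put
\[
g_1=(\kappa L-d)\omega,\qquad g_2=-(\kappa L+d)\omega,\qquad g_3=g_1+2c\,\iota,\qquad m_i=m_0+g_i .
\]
If $c$ and the neighborhood are small enough, then $\|g_i\|_\Lip\le\eta$ and $m_i\in\mathcal C(L)$. Indeed, on the neighborhood,
\[
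m_i''=(m_0''-d)+(1-\omega'')d\pm\omega''\kappa L,
\]
and elsewhere $m_i''=m_0''$. Theorem~\ref{T:lin}(b) will be applied to $(g_1-g_2)/2=\kappa L\omega$ and to $(g_3-g_1)/2=c\,\iota$.

\medskip\noindent{\bf Step 2}: \emph{The noise.}
Let $h=h_n^*$ and $r=h\log n$. Take points $x_1,\dots,x_M\in I$, spaced by $2r$ and within $1/\log n$ of $x_*$, with $M$ of order $1/(h\log^2n)$. Let $V_n$ be spanned by
\[
\varphi_k(u)=\big(1-(u-x_k)^2/h^2\big)_+,\qquad1\le k\le M .
\]
These functions have disjoint supports, and $|\varphi_k|_v^2\sim16h/(15v_*)$ uniformly in $k$. Conditions (V.1-2) hold because $M/h=o(n)$ and $h^{-3}\log n=o(n)$. We have $\kappa n^{-1/2}\zeta_n=\sum_k\lambda_k\varphi_k$, with $\lambda_k=\kappa\xi_k/(\sqrt n\,|\varphi_k|_v)$. Since $\log M\sim\frac15\log n$, both $\max_k\lambda_k$ and $\max_k|\lambda_k|$ are equivalent in probability to
\begin{equation}\label{maxnoise}
\kappa\left(\frac{2\log n}5\cdot\frac{15v_*}{16nh}\right)^{1/2}=\kappa\rho_n^* .
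\end{equation}

\medskip\noindent{\bf Step 3}: \emph{The bias.}
It suffices to consider the $n$ for which $\rho_n\le\rho_n^*$. Let $T$ be the positive smoother given by Theorem~\ref{T:lin}(b). By Jensen's inequality, $\|Tg-g\|_\infty\le S_\infty(T,g)$, so $T\omega-\omega$ and $T\iota-\iota$ are $O(h^2)$ on $I$. The function
\[
\omega_k(u)=\omega(u)-\omega(x_k)-\omega'(x_k)(u-x_k)
\]
is convex, and for large $n$ it equals $\frac12(u-x_k)^2$ when $|u-x_k|\le r$. Hence $\omega_k(u)\ge\frac12\min\{(u-x_k)^2,r^2\}$ on $J$. As $\omega'(x_k)\to0$, we have, uniformly in $k$,
\[
T\omega_k(x_k)=(T\omega-\omega)(x_k)+o(h^2)=O(h^2).
\]
This has two consequences. First,
\begin{equation}\label{local}
T\big(x_k,\{u:|u-x_k|>r\}\big)=O(h^2/r^2)\to0 .
\end{equation}
Second, put $\tau_k=T\varphi_k(x_k)\in[0,1]$. Since $\omega_k\ge\frac12h^2(1-\varphi_k)$,
\begin{equation}\label{biaslow}
\kappa L\,(T\omega-\omega)(x_k)\ge\kappa\rho_n^*(1-\tau_k)-o(\rho_n^*).
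\end{equation}

\medskip\noindent{\bf Step 4}: \emph{Conclusion.}
Let $k$ be the random index that maximizes $\lambda_k$. By \eqref{maxnoise} and \eqref{local}, the bumps with $l\ne k$ contribute $o_P(\rho_n^*)$ to $T(\sum_l\lambda_l\varphi_l)(x_k)$. With \eqref{biaslow}, the error of $T$ at $x_k$ for the signal $\kappa L\omega$ is at least
\[
\kappa\rho_n^*(1-\tau_k)+\kappa\rho_n^*\tau_k-o_P(\rho_n^*)=(\kappa-o_P(1))\rho_n^* .
\]
Therefore $\rho_n\ge\kappa S_\infty(T,\kappa L\omega)\ge(\kappa^2-o(1))\rho_n^*$. \qed

\subsection{Proof of Corollaries~\ref{C:cdf} and~\ref{C:rank}}

For Corollary~\ref{C:cdf}, only the lower bound remains. Under $P_0$, let $Y$ be independent of $X$, with a continuous symmetric density supported in $[-B,B]$. For small $\beta>0$, take
\[
\psi_0(y)=(1-4\beta)\1_{\{y>0\}}+\beta(2+y/B).
\]
Then $m_0$ is constant, and $\U_\eps(\mathcal C(L))\subset\mathcal A(L)$ for $\eps\le\min(\beta,\beta/B)$. As $\beta\to0$, we have $v_*\to1/(4\inf_If_X)$. For this limiting value, $\rho_n^*\sim\frac54\ell_n(h_n)$. Theorem~\ref{T:bands}(b) gives the result.

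For Corollary~\ref{C:rank}, consider the proper estimator $\sum_iW_i(x)\1_{\{Y_i\le t\}}$, and let $(P,\psi)\in\U_{\eps'}(\mathcal C(L))$ with $\eps'<1$. The function $\psi$ is strictly increasing, so it preserves ranks. Thus $\widehat m_\psi$ is the estimator $\widehat m$ computed from the $(X_i,\psi(Y_i))$. Moreover $|\psi(Y)|\le B+1$, and the {\it cond-cdf} $F(\psi^{-1}(t)|x)$ of $\psi(Y)$ is within $\eps'(1+\sup p_0)$ of $F_0(t|x)$. For small $\eps'$, the sequence $\rho_n$ is therefore a certainty half-width on $\U_{\eps'}(\mathcal C(L))$. Apply Theorem~\ref{T:bands}(b) and let $\delta\to0$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{T:mise}}

Fix $\kappa<1$. Let $V_n$ consist of the continuous piecewise linear functions with mesh $1/\lceil n^{1/4}\rceil$. Let $T$ be the positive smoother given by Theorem~\ref{T:lin}(a), which we use with $g_2=-g_1$. It suffices to consider the $n$ for which $\mathrm{MISE}(\widehat F_n,\mathcal C(L))\le M_n^*$. Write $h=h_n(x)$, and put
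\[
A(x)=\frac{Lh^2}2,\qquad\varphi_x(u)=\Big(1-\frac{(u-x)^2}{h^2}\Big)_+,\qquad\tau(x)=T\varphi_x(x)\in[0,1].
\]

\medskip\noindent{\bf Step 1}: \emph{The variance.}
The mesh is $o(h)$. So the interpolant $\tilde\varphi_x\in V_n$ of $\varphi_x$ satisfies $\sup|\tilde\varphi_x-\varphi_x|\to0$ and $n|\tilde\varphi_x|_v^2\sim16nh/(15v(x))=4/A(x)^2$, uniformly in $x\in I$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{varlow}
\frac1n\Var\big(T\zeta_n(x)\big)=\frac1n\sum_j\big(Te_j(x)\big)^2\ge\frac{(T\tilde\varphi_x(x))^2}{n|\tilde\varphi_x|_v^2}\ge A(x)^2\Big(\frac{\tau(x)^2}4-o(1)\Big).
\end{equation}

\medskip\noindent{\bf Step 2}: \emph{The bias.}
Small multiples of $\iota$ and $\iota^2$ are admissible choices of $g_1$. Hence $T\iota-\iota$ and $T\iota^2-\iota^2$ tend to zero in $L^2(I)$, and so does
\[
\int(u-x)^2T(x,du)=(T\iota^2-\iota^2)(x)-2x(T\iota-\iota)(x).
\]
For each fixed $r>0$, the function $q(x)=T(x,\{u:|u-x|>r\})$ therefore tends to zero in $L^2(I)$.

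Let $\sq$ be the $2r$-periodic function equal to $1$ on $[0,r)$ and to $-1$ on $[r,2r)$. Let $W$ be the periodic $C^1$ function with $W''=L\sq$ and $W(0)=0$. Fix $r$ so small that $\|W\|_\Lip\le\eta$. Put $W_\vartheta=W(\cdot+\vartheta)$, with $\vartheta$ uniform on $[0,2r]$. Then $m_0\pm W_\vartheta\in\mathcal C(L)$. The $2r$-periodic function
\[
\Gamma(y)=\E\big[\sq(\vartheta)\{W(\vartheta+y)-W(\vartheta)\}\big]
\]
satisfies $\Gamma(0)=\Gamma'(0)=0$, and $\Gamma''(y)=L(1-2|y|/r)$ for $|y|\le r$. On this interval it equals $L(y^2/2-|y|^3/(3r))$, which increases with $|y|$. Thus $\Gamma\ge0$ everywhere, and
\[
\Gamma(u-x)\ge(1-h/r)\,A(x)\,(1-\varphi_x(u))\qquad\text{for }|u-x|\le r .
\]
It follows that
\[
\E\big[\sq(x+\vartheta)(TW_\vartheta-W_\vartheta)(x)\big]=\int\Gamma(u-x)\,T(x,du)\ge\Big(1-\frac hr\Big)A(x)\big(1-\tau(x)-q(x)\big)_+ .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{bias2}
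\E\big[(TW_\vartheta-W_\vartheta)(x)^2\big]\ge A(x)^2\big\{(1-\tau(x))^2-2q(x)-o(1)\big\}.
\end{equation}

\medskip\noindent{\bf Step 3}: \emph{Conclusion.}
We have $(1-\tau)^2+\tau^2/4\ge1/5$ for all $\tau$, and $\int_IA^2/5=M_n^*$. Integrating \eqref{varlow} and \eqref{bias2} over $I$ gives $\E\,S_2(T,W_\vartheta)^2\ge(\kappa^2-o(1))M_n^*$. Hence $\mathrm{MISE}(\widehat F_n,\mathcal C(L))\ge(\kappa^4-o(1))M_n^*$, and we let $\kappa\to1$. \qed

\subsection{Proof of the lower bound in Proposition~\ref{P:kink}}

After linearization, this is the convex hull argument known for linear estimators (see Donoho and Johnstone~\cite{DJ}). Let $h=n^{-1/4}$. Let $V_n$ be spanned by a number of order $1/h$ of hat functions $\varphi_k(u)=(1-|u-x_k|/h)_+$, with disjoint supports in $I$. Conditions (V.1-2) hold. Take $T$ from Theorem~\ref{T:lin}(a) with $\kappa=1/2$, and put
\[
c=\min(1,\eta/2),\qquad S=\sup_{x_0\in J}S_2\big(T,c(\cdot-x_0)_+\big).
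\]
Then $S^2\le4\,\mathrm{MISE}(\widehat F_n,\mathcal K)$. The identity
\[
h\varphi_k(u)=(u-x_k+h)_+-2(u-x_k)_++(u-x_k-h)_+
\]
gives $\|T\varphi_k-\varphi_k\|_2\le4S/(ch)$, whereas $\|\varphi_k\|_2=\sqrt{2h/3}$. So either $S\ge ch^{3/2}/10$, or $\|T\varphi_k\|_2\ge\frac25\sqrt h$ for every $k$. In the second case,
\[
S^2\ge\frac1{4n}\sum_k\frac{\|T\varphi_k\|_2^2}{|\varphi_k|_v^2}\ge\frac{c'}{nh}
\]
for some $c'>0$. In both cases $S^2$ is at least a constant times $n^{-3/4}$. \qed

\end{document}
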